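# On the Number of Two-Row Facets with Prescribed Corner Rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mixed integer program with two free integer variables, $k$ nonnegative continuous variables and two equations, facets arise from maximal lattice-free triangles and quadrilaterals whose corners lie on the rays of the program. We ask how many such polygons can have the same corner rays. Three rational rays that positively span the plane and miss the integral points carry exactly one triangle. For four rays we bound the number of facet-defining quadrilaterals, sharply up to an additive constant. When no two of the rays are opposite, we also compute the mean number of quadrilaterals for a random lattice. We deduce that, for integral rays whose $2\times2$ determinants are at most $\Delta$ in absolute value, the maximum number of facets is asymptotic to $\frac{k^4}{216}\log_{1+\sqrt2}(\Delta/k)$ as $k$ and $\Delta/k$ tend to infinity.

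## 1 Introduction

Given $f\in\mathbb Q^2\setminus\mathbb Z^2$ and rays $r^1,\dots,r^k\in\mathbb Q^2\setminus\{0\}$, let $R_f(r^1,\dots,r^k)$ denote the convex hull of the vectors $s$ that occur in solutions of

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^2,\qquad s\in\mathbb R^k_+ .\tag{1}$$

A convex set is *lattice-free* if its interior misses $\mathbb Z^2$. By a theorem of Lovász [12], a two-dimensional maximal lattice-free set is a split, a triangle or a quadrilateral, and each of its edges has an integral point in its interior. A quadrilateral has just four integral points. They are the vertices of a parallelogram of area 1, which we call its *cell*.

If $f$ is interior to such a set $B$ and $\psi$ is the gauge of $B-f$, then the intersection cut (Balas [2])

$$\sum_{j=1}^k\psi(r^j)s_j\ge1\tag{2}$$

is valid for (1). Andersen, Louveaux, Weismantel and Wolsey [1] showed that splits, triangles and quadrilaterals account for all nontrivial facets. Cornuéjols and Margot [7] determined which of them give facets.

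In particular, suppose that all corners of $B$ lie on half-lines $f+\mathbb R_+r^j$. Then a triangle always gives a facet, and a quadrilateral does so under a *ratio condition*. Let $x^1,\dots,x^4$ be the corners, let $y^i$ be the integral point on the edge $x^ix^{i+1}$, and put $q_i=\|y^i-x^i\|/\|y^i-x^{i+1}\|$. The condition is that $q_1=1/q_2=q_3=1/q_4$ does not hold. We call a quadrilateral that satisfies it *rigid*.

This characterization starts from the polygon, whereas the data of (1) are the rays. Our goal is to go in the other direction: how many facets do three or four given rays support?

### 1.1 Three and four rays

Write $[r,r']=\det(r,r')$. A *frame* is a sequence of $h=3$ or $4$ rays $r^1,\dots,r^h$ in counterclockwise order with $[r^i,r^{i+1}]>0$ for all $i$, indices being cyclic. The frame *carries* $B$ if $B$ is a maximal lattice-free polygon with corners $x^i=f+r^i/\gamma_i$, where $\gamma_1,\dots,\gamma_h>0$. In the next three theorems $f$ and the rays may be irrational unless we say otherwise.

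**Theorem 1.1.** *A frame of three rays carries at most one triangle. If the rays are rational and none of the three half-lines $f+\mathbb R_+r^i$ contains an integral point, it carries exactly one.*

Suppose that the half-lines of (1) are distinct and miss $\mathbb Z^2$. Then the facets given by triangles with three corner rays correspond bijectively to the positively spanning triples of rays. Their number does not depend on $f$ or on the lattice.

Four rays behave differently. If no two rays of the frame are opposite, define the cross-ratio

$$\kappa=\frac{\max\{[r^1,r^2][r^3,r^4],\ [r^2,r^3][r^4,r^1]\}}{|[r^1,r^3][r^2,r^4]|}.$$

Throughout the paper, $\rho=1+\sqrt2$.

**Theorem 1.2.** *Let $n$ be the number of rigid quadrilaterals carried by a frame of four rays.*

*i) If no two rays are opposite, then $n\le 6+\frac12\log_\rho\kappa$.*

*ii) If the rays are integral, then $n\le4+\log_\rho[r^1,r^2]$.*

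*iii) For $f=(\frac12,\frac12)$ there are integral frames, with $n$ arbitrarily large, that attain both bounds up to an absolute additive constant.*

The average of $n$ has a closed form. Let $\mathrm{Li}_2(z)=\sum_{m\ge1}z^m/m^2$.

**Theorem 1.3.** *Fix $f$ and a frame of four rays, no two of them opposite. Replace $\mathbb Z^2$ by a random affine lattice of determinant 1, drawn from the invariant probability measure. Then the mean of $n$ is*

$$1-\frac\kappa2+\frac3{\pi^2}\Big(2\operatorname{arcosh}^2\sqrt\kappa-\tfrac12\ln^2\kappa+(\kappa-1)\mathrm{Li}_2\big(1-\tfrac1\kappa\big)-\kappa\,\mathrm{Li}_2\big(\tfrac1\kappa\big)\Big).$$

For large $\kappa$ this equals $\frac{6\ln2-3}{\pi^2}\ln\kappa+O(1)$. This is about $0.117\ln\kappa$, against about $0.567\ln\kappa$ in the worst case.

When the rays form two opposite pairs, our cells are among the *divided cells* used in inhomogeneous Diophantine approximation by Delone [8] and by Barnes and Swinnerton-Dyer [3]. Pitman related divided cells to ordinary continued fractions (see Bumby and Flahive [6]). Here the half-lines are arbitrary, and only cells that can be circumscribed by a quadrilateral on them are counted. We show that these cells follow a recursion of continued fraction type in which every step is at least as large as a partial quotient 2. This is the source of $\rho$.

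### 1.2 The number of facets

Rays can be scaled to be integral. Let $N(k,\Delta)$ be the largest number of facets of $R_f(r^1,\dots,r^k)$ over all $f\in\mathbb Q^2\setminus\mathbb Z^2$ and all integral rays with $|[r^i,r^j]|\le\Delta$ for all $i,j$.

Basu, Hildebrand and Köppe [4, 5] proved that the number of facets is polynomial in the size of the data. They count quadrilaterals by choosing four rays and then a vertex of the integer hull of each of the four cones between them. In our notation this leads to $O(k^4\log^4\Delta)$ quadrilaterals. We find the true growth rate together with its constant.

**Theorem 1.4.** *For $\Delta\ge k\ge2$,*

$$N(k,\Delta)=\frac{k^4}{216}\,\log_{\rho}\frac\Delta k+O(k^4+k^3\log\Delta),$$

*where the implied constant is absolute. In particular, $N(k,\Delta)$ is asymptotic to the first term when $k\to\infty$ and $\Delta/k\to\infty$.*

Section 2 gathers some elementary facts. Theorems 1.1–1.3 are proved in Section 3, and Theorem 1.4 in Section 4.

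## 2 Preliminaries

We use the following parts of Lemma 1.6 and Theorems 3.1, 3.9 and 3.11 of [7]. For i), see also Zambelli [14].

**Theorem 2.1.** *(Cornuéjols and Margot [7]) Let the data of (1) be rational and let $R_f(r^1,\dots,r^k)$ be nonempty. Then it is a full-dimensional polyhedron, and the following hold.*

*i) Every facet other than those of the form $s_j\ge0$ is given by (2), for a maximal lattice-free set with $f$ in its interior.*

*ii) Every triangle carried by three of the rays defines a facet, and so does every rigid quadrilateral carried by four of them.*

A polygon in ii) is the convex hull of the points $f+r^j/\psi(r^j)$. Distinct polygons in ii) therefore define distinct facets.

For a frame, let $C_i$ be the cone generated by $r^i$ and $r^{i+1}$.

**Lemma 2.2.** *If a frame carries two distinct polygons $B$ and $B'$, then the numbers $\gamma_i-\gamma_i'$ are nonzero and alternate in sign around the frame.*

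*Proof.* The difference $g=\psi-\psi'$ of the gauges is linear on $C_i$. Let $y$ and $y'$ be integral points interior to the $i$th edges of $B$ and $B'$. Both polygons are lattice-free, so $g(y-f)\le0\le g(y'-f)$. Hence $g$ vanishes at an interior point of $C_i$. Thus $g(r^i)$ and $g(r^{i+1})$ are both zero or have opposite signs. This holds for every $i$, and $g\ne0$. □

Let $Y$ be a parallelogram with consecutive vertices $y^1,\dots,y^4$. Its *side vectors* are $v=y^1-y^2$ and $u=y^1-y^4$. The *coordinates of $Y$* are the affine coordinates in which

$$y^1=(1,1),\quad y^2=(0,1),\quad y^3=(0,0),\quad y^4=(1,0).$$

We refer to the second coordinate as the height. Through each $y^i$ take a line that meets $Y$ nowhere else. The slopes of these lines are $-t_1,t_2,-t_3,t_4$ with all $t_i>0$. They bound a quadrilateral with corners

$$\begin{aligned}
x^1&=\Big(1+\tfrac1{t_1+t_4},\ \tfrac{t_4}{t_1+t_4}\Big),& x^2&=\Big(\tfrac{t_1}{t_1+t_2},\ 1+\tfrac{t_1t_2}{t_1+t_2}\Big),\\
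x^3&=\Big(-\tfrac1{t_2+t_3},\ \tfrac{t_3}{t_2+t_3}\Big),& x^4&=\Big(\tfrac{t_4}{t_3+t_4},\ -\tfrac{t_3t_4}{t_3+t_4}\Big).
\end{aligned}\tag{3}$$

Every interior point of this quadrilateral has a coordinate strictly between 0 and 1. So if $Y$ is integral of area 1, these are exactly the maximal lattice-free quadrilaterals with cell $Y$. Let $\sigma\in\{-1,0,1\}$ be the sign of $x^1_2-x^3_2$.

**Lemma 2.3.** *The sign $\sigma$ is unchanged by a cyclic shift of the indices. Moreover, the following are equivalent: the quadrilateral is rigid; $\sigma\neq0$; $q_1q_2q_3q_4\ne1$.*

*Proof.* By (3), both $x^1_2-x^3_2$ and $x^4_1-x^2_1$ have the sign of $t_2t_4-t_1t_3$. Shifting the indices by one replaces $(v,u)$ by $(u,-v)$ and turns the first difference into the second. This proves the first statement.

Comparing heights gives $q_1q_2=(1-x^1_2)/(1-x^3_2)$ and $q_3q_4=x^3_2/x^1_2$. If $\sigma\ne0$, these two numbers lie strictly on the same side of 1. Then $q_1q_2q_3q_4\ne1$, which implies the ratio condition. If $\sigma=0$, both numbers equal 1. Comparing first coordinates gives $q_2q_3=1$ as well, so the ratio condition fails. □

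**Lemma 2.4.** *Consider a frame of four rays, no two of them opposite. Then $\kappa>1$. A cyclic shift, a linear map of determinant 1 and a positive scaling of each ray bring the frame to the form*

$$r^1=(0,1),\quad r^2=(-1,1),\quad r^3=(1,-\kappa),\quad r^4=(1,0).\tag{4}$$

*Proof.* These operations preserve $\kappa$. Under cyclic shifts the pair $([r^3,r^1],[r^4,r^2])$ takes all four sign patterns, so we may assume that both entries are positive. In the basis $(r^4,r^1)$, the ray $r^2$ then has signs $(-,+)$ and $r^3$ has signs $(+,-)$. Rescaling the axes and the rays gives (4) with some $\kappa'$ in place of $\kappa$. Here $\kappa'-1=[r^2,r^3]>0$, and the cross-ratio of this frame is $\kappa'$. □

## 3 Polygons with given corner rays

### 3.1 Triangles

*Proof of Theorem 1.1.* Three signs cannot alternate around a cycle, so Lemma 2.2 gives uniqueness.

For existence, scale the rays to be integral. Let $\Sigma=\{\gamma\in\mathbb R^3_+:\gamma_1+\gamma_2+\gamma_3=1\}$. For $\gamma\in\Sigma$, let $\psi_\gamma$ be linear on each $C_i$ with $\psi_\gamma(r^i)=\gamma_i$. Let $m_i(\gamma)$ be the minimum of $\psi_\gamma(z-f)$ over the integral points $z$ of $f+C_{i+1}$, the cone opposite to $r^i$.

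Subtracting the generators of the cone from $z$ shows that only the finitely many $z$ with cone coordinates in $[0,1)$ matter. Hence $m_i$ is continuous. Put $m=\min_i m_i$. The closed sets $A_i=\{\gamma:m_i(\gamma)=m(\gamma)\}$ cover $\Sigma$.

We claim that $\gamma_i>0$ on $A_i$. Suppose that $\gamma_1=0$, and let $z=f+s_2r^2+s_3r^3$ attain $m_1(\gamma)$. The half-lines contain no integral point, so $s_2,s_3>0$. Write $r^1=-\alpha r^2-\beta r^3$ with $\alpha,\beta>0$, and let $\tau=\min\{s_2/\alpha,s_3/\beta\}$. For an integer $t\ge\tau$,

$$z+tr^1-f=(t-\tau)r^1+(s_2-\tau\alpha)r^2+(s_3-\tau\beta)r^3 .$$

The three coefficients are nonnegative and one of the last two is zero. So $\psi_\gamma(z+tr^1-f)=m_1(\gamma)-\tau(\alpha\gamma_2+\beta\gamma_3)<m_1(\gamma)$, and $\gamma\notin A_1$. The claim follows by symmetry.

Thus every $\gamma\in\Sigma$ lies in some $A_i$ with $\gamma_i>0$. By the lemma of Knaster, Kuratowski and Mazurkiewicz [11], closed sets with this property have a common point $\gamma$. All its components are positive, and so is $m=m(\gamma)$. The triangle with corners $f+(m/\gamma_i)r^i$ is lattice-free and has an integral point on each edge. None of these points is a corner, so the triangle is maximal. □

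The assumption on the half-lines cannot be dropped. If $f=(\frac13,\frac13)$ and the rays point to $(0,0)$, $(1,0)$ and $(0,1)$, every candidate lies in the convex hull of these three points and is not maximal.

### 3.2 Quadrilaterals: the upper bounds

Fix a frame of four rays. For two quadrilaterals that it carries, write $Q\prec Q'$ if $\gamma_1>\gamma_1'$. By Lemma 2.2 this is a total order. In passing from $Q$ to $Q'$, the corners $x^1,x^3$ move away from $f$ and the corners $x^2,x^4$ move towards $f$. Primes refer to $Q'$.

The first lemma says that a rigid quadrilateral is determined by its rays and its cell. This is also shown in [5].

**Lemma 3.1.** *If $Q$ is rigid and $Q'\ne Q$, then their cells differ.*

*Proof.* Otherwise $g=\psi-\psi'$ vanishes at each $y^i-f$. By Lemma 2.2 it vanishes at no $x^i-f$. So $q_i=|g(x^i-f)|/|g(x^{i+1}-f)|$, and $q_1q_2q_3q_4=1$. This contradicts Lemma 2.3. □

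**Lemma 3.2.** *Let $Q\prec Q'$ be rigid, and write $v'=av+bu$. Then $a\ge2$ and $\sigma b\ge1$. Moreover, $r^1$ and $-r^3$ are strictly positive combinations of $v$ and $\sigma u$.*

*Proof.* We use the coordinates of the cell of $Q$. By (3), $x^1$ is the rightmost point of $Q$ and $x^3$ is the leftmost. Hence $r^1$ and $-r^3$ have positive first coordinates.

Claim 1: $a\ge2$ and $b\ne0$.

The edges $x^1x^2$ and $x'^1x'^2$ cross at a point $z$. Since $y^1$ is not interior to $Q'$, the point $z$ lies on the segment $x^1y^1$. Since $y'^1$ is not interior to $Q$, it lies on the segment $x'^1z$. So $y'^1$ is a convex combination of $y^1$, $x^1$ and $x'^1$. Therefore either $y'^1=y^1$, or the first coordinate of $y'^1$ exceeds 1.

The same holds for $y'^4$ and $y^4$. Symmetrically, for $i=2,3$, either $y'^i=y^i$ or the first coordinate of $y'^i$ is negative. Now $v'=y'^1-y'^2=y'^4-y'^3$, and some vertex has moved by Lemma 3.1. Hence $a\ge2$. As $v'$ is primitive, $b\ne0$.

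Claim 2: The heights of $r^1$ and $-r^3$ have the sign of $b$.

The segment $x^3x^1$ lies in the interior of $Q'$. It meets each of the lines $x_1=0$ and $x_1=1$ at a height in $(0,1)$. Since $Q'$ is lattice-free, $Q'$ meets these two lines only at heights in $[0,1]$.

Suppose that $b>0$. The segments $y'^2y'^1$ and $y'^3y'^4$ lie in $Q'$, have positive slope, and meet both lines by the proof of Claim 1. So their right endpoints have positive height, hence height at least 1. Their left endpoints have height less than 1, hence at most 0.

By (3) applied to $Q'$, the corner $x'^1$ is a point of the segment $y'^4y'^1$ plus a positive multiple of $v'$. So its height exceeds 1, while the height of $x^1$ is less than 1. As $x'^1-x^1$ is a positive multiple of $r^1$, the height of $r^1$ is positive. In the same way $x'^3$ has negative height and $x^3$ has positive height, so the height of $r^3$ is negative. The case $b<0$ is the mirror image. This proves the claim.

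Finally, $x^1-x^3$ is a positive combination of $r^1$ and $-r^3$. Hence $\sigma$ is the sign of $b$. □

For a rigid quadrilateral, let $W$ be the unimodular matrix with columns $v$ and $\sigma u$. Let

$$M=\begin{pmatrix}2&1\\1&0\end{pmatrix}.$$

Inequalities between matrices are entrywise.

**Lemma 3.3.** *Let $Q\prec Q'$ be rigid. Then*

*i) the vectors $W^{-1}r^1$ and $-W^{-1}r^3$ are strictly positive;*

*ii) each of $W'^{-1}r^2$ and $W'^{-1}r^4$ has one positive and one negative component;*

*iii) $W'=WT$ with $T\ge M$.*

*Proof.* Part i) is contained in Lemma 3.2.

Write $v'=av+bu$ and $u'=cv+du$. Both cells are numbered counterclockwise, so $ad-bc=1$ and $u=au'+c(-v')$. Shift the indices of the frame by one. This reverses the order $\prec$, replaces the side vectors by $(u,-v)$ and $(u',-v')$, and preserves $\sigma$ and $\sigma'$. Lemma 3.2 now gives $\sigma'c\ge1$. It also shows that $r^2$ and $-r^4$ are strictly positive combinations of $u'$ and $-\sigma'v'$, which proves ii).

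For iii), we have

$$T=\begin{pmatrix}a&\sigma'c\\ \sigma b&\sigma\sigma'd\end{pmatrix}.$$

Three entries have already been bounded. The fourth is nonnegative because $a\,\sigma\sigma'd=\sigma\sigma'+(\sigma b)(\sigma'c)\ge0$. □

*Proof of Theorem 1.2 i) and ii).* The Pell numbers are given by $P_0=0$, $P_1=1$ and $P_{m+1}=2P_m+P_{m-1}$. For $m\ge1$, induction gives $P_m\ge\rho^{m-2}$ and

$$M^m=\begin{pmatrix}P_{m+1}&P_m\\P_m&P_{m-1}\end{pmatrix}.$$

We may assume that $n\ge5$. Let $Q_1\prec\dots\prec Q_n$ be the rigid quadrilaterals, with matrices $W_1,\dots,W_n$. (The argument bounds every finite chain, so $n$ is finite.) By Lemma 3.3 iii), $W_{n-1}=W_2T$ with $T\ge M^{n-3}$.

Apply Lemma 3.3 i) to $Q_{n-1}\prec Q_n$ and Lemma 3.3 ii) to $Q_1\prec Q_2$. We obtain strictly positive vectors $\alpha^1,\alpha^3,\beta^2,\beta^4$ such that

$$r^i=\pm W_2T\alpha^i\quad(i=1,3),\qquad r^j=\pm W_2\,(-\beta^j_2,\ \beta^j_1)^\top\quad(j=2,4).$$

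For $i$ odd and $j$ even it follows that

$$|[r^i,r^j]|=(\beta^j)^\top T\alpha^i\ge P_{n-4}\,\|\alpha^i\|_1\|\beta^j\|_1 .$$

On the other hand, $|[r^1,r^3]|\le\|\alpha^1\|_1\|\alpha^3\|_1$ and $|[r^2,r^4]|\le\|\beta^2\|_1\|\beta^4\|_1$. Hence $\kappa\ge P_{n-4}^2\ge\rho^{2(n-6)}$, which is i).

If the rays are integral, so are $\alpha^1$ and $\beta^2$. Then $[r^1,r^2]\ge T_{11}\ge P_{n-2}\ge\rho^{n-4}$, which is ii). □

As an example, take $f=(\frac12,\frac12)$ and the frame $(5,2)$, $(-1,2)$, $(-5,-2)$, $(1,-2)$. It carries a rigid quadrilateral whose cell is the unit square. It carries another whose cell has vertices $(1,1)$, $(-1,0)$, $(0,0)$, $(2,1)$. The two facets are

$$16s_1+8s_2+16s_3+8s_4\ge3,\qquad 8s_1+16s_2+8s_3+16s_4\ge3 .$$

Here $T=M$.

### 3.3 Quadrilaterals: a construction

Let $f=(\frac12,\frac12)$ and move the origin to $f$. The integral points become $\Lambda=(\frac12,\frac12)+\mathbb Z^2$, and $M\Lambda=\Lambda$. The vectors $\xi=(\rho,1)$ and $\eta=(-1,\rho)$ are eigenvectors of $M$, with eigenvalues $\rho$ and $-1/\rho$. Let $Y_0$ be the square with vertices $(\pm\frac12,\pm\frac12)$. Consider rays $r^1,\dots,r^4$ that are positive multiples of

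$$\xi+\varepsilon_1\eta,\qquad \eta+\varepsilon_2\xi,\qquad-\xi+\varepsilon_3\eta,\qquad-\eta+\varepsilon_4\xi .\tag{5}$$

**Lemma 3.4.** *For every $K$ there is an integer $c\ge1$ with the following property. Suppose that $r^1$ and $-r^3$ are images of strictly positive vectors under $M^t$, and that $r^2,r^4$ are as in (5) with $|\varepsilon_2|,|\varepsilon_4|\le K$. Then for every integer $m$ with $c\le m\le t-c$, the rays form a frame that carries a rigid quadrilateral with cell $M^mY_0$.*

*Proof.* First take the rays in (5) with all $\varepsilon_i=0$. Write the vertices of $Y_0$ as $y^i=a_ir^i+b_ir^{i+1}$, starting from $y^1=(\frac12,\frac12)$. By rotational symmetry,

$$a_i=a=\frac{\rho+1}{2(\rho^2+1)},\qquad b_i=b=\frac{\rho-1}{2(\rho^2+1)}.$$

The edges of the polygon with corners $r^i/\gamma_i$ pass through the points $y^i$ exactly when $a_i\gamma_i+b_i\gamma_{i+1}=1$ for all $i$. This system has determinant $a^4-b^4\ne0$. Its solution is a square with all $q_i=b/a\neq1$, and this square is rigid.

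By continuity there is $\delta>0$ such that the rays carry a rigid quadrilateral with cell $Y_0$ whenever all $|\varepsilon_i|\le\delta$. Now apply $M^m$, exchanging the names of $r^2$ and $r^4$ if $m$ is odd. We find that the rays carry a rigid quadrilateral with cell $M^mY_0$ whenever

$$|\varepsilon_1|,|\varepsilon_3|\le\delta\rho^{-2m}\qquad\text{and}\qquad|\varepsilon_2|,|\varepsilon_4|\le\delta\rho^{2m}.$$

A strictly positive vector is a positive multiple of $\xi+\varepsilon\eta$ with $|\varepsilon|\le\rho$. So the hypothesis gives $|\varepsilon_1|,|\varepsilon_3|\le\rho^{1-2t}$. It suffices to choose $c$ with $\delta\rho^{2c}\ge\max\{K,\rho\}$. □

*Proof of Theorem 1.2 iii).* Take $r^1=M^t(1,1)^\top$, $r^2=(0,1)$, $r^3=-M^t(2,1)^\top$ and $r^4=(1,0)$. Then $|[r^1,r^3]|=|[r^2,r^4]|=1$ and $[r^i,r^{i+1}]=O(\rho^t)$. So both upper bounds are at most $t+O(1)$. The cells $M^mY_0$ are distinct, and Lemma 3.4 gives $n\ge t-O(1)$. □

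### 3.4 Quadrilaterals: random lattices

Put the origin at $f$. The distribution of the lattice is invariant under affine maps of determinant $\pm1$, so we may take the frame (4). Consider points $y^i=a_ir^i+b_ir^{i+1}$ with $a_i,b_i>0$, and put $e_i=a_i-b_{i-1}$. The parallelogram relation $y^1+y^3=y^2+y^4$ reads

$$e_1=e_2+\kappa e_3,\qquad e_4=e_2+e_3.\tag{6}$$

**Lemma 3.5.** *Suppose that $y^1,\dots,y^4$ are consecutive vertices of a lattice parallelogram of area 1. It is the cell of a rigid quadrilateral carried by the frame (4) if and only if $e_2e_3>0$.*

*Proof.* Let $\phi_j$ be linear on each $C_i$, with value 1 at $r^j$ and 0 at the other rays. Both $r^1,r^2,r^3$ and $r^2,r^3,r^4$ are frames. Hence $\phi_2$ is convex and bends exactly along $r^1,r^2,r^3$, while $\phi_3$ is convex and bends exactly along $r^2,r^3,r^4$.

Any function that is linear on each $C_i$ has the form $\psi=\ell+\lambda\phi_2+\mu\phi_3$ with $\ell$ linear. It is convex and bends along all four rays exactly when $\lambda,\mu>0$. Furthermore,

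$$\psi(y^1)+\psi(y^3)-\psi(y^2)-\psi(y^4)=\mu e_3-\lambda e_2.$$

If the parallelogram is the cell of a quadrilateral carried by the frame, the left side vanishes for the gauge. Thus $e_2e_3>0$ or $e_2=e_3=0$. Also $q_i=b_i\gamma_{i+1}/(a_i\gamma_i)$, so $\prod q_i=\prod b_i/\prod a_i$. By (6), this product differs from 1 in the first case and equals 1 in the second. So the quadrilateral is rigid exactly when $e_2e_3>0$.

It remains to construct a quadrilateral when $e_2e_3>0$. Take $\lambda=|e_3|$ and $\mu=|e_2|$. Choose $\ell$ so that $\psi$ has a common value $t$ at $y^1,y^2,y^3$, and hence at $y^4$. The function $\psi$ is the maximum of its four linear pieces, and only the $i$th piece attains the maximum at $y^i$. So $\{\psi\le t\}$ is a quadrilateral of the form (3). It is bounded, which forces $t>0$. Its gauge is then $\psi/t$, and its corners lie on the rays. □

*Proof of Theorem 1.3.* By Lemma 3.1 we may count cells. The map $(x_1,x_2)\mapsto(x_2/\sqrt\kappa,\sqrt\kappa\,x_1)$ permutes the half-lines and exchanges the cases $e_2,e_3>0$ and $e_2,e_3<0$. So we count the first case twice.

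Let $\Omega\subseteq\mathbb R^6$ be the cone of triples $(y^1,y^2,y^3)$ of the first case. By (6), it is parametrized by arbitrary positive $b_1,b_2,b_3,b_4,e_2,e_3$. The Jacobian is $[r^1,r^2][r^2,r^3][r^3,r^4]=\kappa(\kappa-1)$.

Let $A=[y^1-y^2,y^2-y^3]$. The triples with $A=1$ form a copy of the group of affine maps of determinant 1. For the Haar measure $\delta(A-1)\,dy^1dy^2dy^3$, the space of affine lattices has volume $\zeta(2)=\pi^2/6$ (Siegel [13]). The volume of $\Omega\cap\{0<A\le t\}$ is proportional to $t^3$. Hence the mean of $n$ is

$$\frac2{\zeta(2)}\int_\Omega\delta(A-1)=\frac I{\zeta(2)},\qquad\text{where } I=\int_{\Omega\cap\{A>0\}} e^{-A}.$$

Put $V=b_4+\kappa(e_3+b_2)$ and $(x,p,q)=(e_2-b_2,\,e_2,\,e_3)/V$. Then $y^1-y^2=V(x,1)$ and

$$A=V(1+x)b_1+Vb_3+V^2\big((1+x)p+(1+\kappa x)q\big).$$

The substitution has Jacobian $V^3$. The domain is given by $b_1,b_3,V>0$, $x>-1/\kappa$ and $(p,q)\in D_x$, where

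$$D_x=\{(p,q):\ p>\max(0,x),\ q>0,\ p+q<x+1/\kappa\}.$$

In particular $A>0$ throughout $\Omega$. Integrating over $b_1$, $b_3$ and $V$ gives

$$2I=\kappa(\kappa-1)\int_{-1/\kappa}^\infty\frac{dx}{1+x}\iint_{D_x}\frac{dp\,dq}{(1+x)p+(1+\kappa x)q}.$$

If an affine function has distinct nonnegative values $l_0,l_1,l_2$ at the vertices of a triangle of area $S$, the integral of its reciprocal is $2S\sum_i l_i\ln l_i/\prod_{j\ne i}(l_i-l_j)$. We apply this to $D_x$.

For $x<0$, substitute $z=(1+\kappa x)/(1+x)$. This range contributes

$$\int_0^1\Big(\frac\kappa{\kappa-z}-\frac1{1-z}\Big)\ln z\,dz=\zeta(2)-\kappa\,\mathrm{Li}_2(1/\kappa).$$

For $x>0$, put $\tau=1/(1+x)$ and $\chi=1-1/\kappa$. The vertex values are $1-\tau$, $1-\chi\tau$ and $1-\chi\tau^2$, each divided by $\tau^2$. This range contributes $-\kappa J_1+J_2+J_3$, where

$$J_1=\int_0^1\ln\frac{1-\chi\tau}{1-\tau}\,\frac{d\tau}\tau=\zeta(2)-\mathrm{Li}_2(\chi),$$

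$$J_2=\int_0^1\ln\frac{1-\chi\tau^2}{1-\tau}\,\frac{d\tau}{\tau(1-\chi\tau)},\qquad J_3=\int_0^1\ln\frac{1-\chi\tau^2}{1-\chi\tau}\,\frac{d\tau}{1-\tau}.$$

Differentiating with respect to $\chi$, we get

$$J_3'=\int_0^1\frac{\tau\,d\tau}{(1-\chi\tau)(1-\chi\tau^2)}=\frac1{1-\chi}\Big(\frac{\operatorname{artanh}\sqrt\chi}{\sqrt\chi}+\frac{\ln(1-\chi)}{2\chi}\Big).$$

One integration by parts gives

$$J_2'+J_3'=\int_0^1\ln\frac{1-\chi\tau^2}{1-\tau}\,\frac{d\tau}{(1-\chi\tau)^2}=\frac1{1-\chi}\int_0^1\Big(\frac2{1-\chi\tau^2}-\frac1{1-\chi\tau}\Big)d\tau=2J_3'.$$

At $\chi=0$ we have $J_2=\zeta(2)$ and $J_3=0$. Therefore

$$J_2-\zeta(2)=J_3=\operatorname{artanh}^2\sqrt\chi-\tfrac14\ln^2(1-\chi)-\tfrac12\mathrm{Li}_2(\chi).$$

Adding the two contributions and using $\operatorname{artanh}\sqrt\chi=\operatorname{arcosh}\sqrt\kappa$ yields the stated formula. □

## 4 The number of facets of $R_f(r^1,\dots,r^k)$

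In this section $f$ is rational, the rays are integral, and $|[r^i,r^j]|\le\Delta$ with $\Delta\ge2$.

### 4.1 Facets that do not come from four corner rays

The proof of the next lemma uses perturbations in the spirit of the tilting arguments of [4, 5].

**Lemma 4.1.** *Suppose that the half-lines $f+\mathbb R_+r^j$ are distinct and contain no integral point. Then all but $O(k^3\log\Delta)$ facets are defined by rigid quadrilaterals carried by four of the rays.*

*Proof.* There are at most $k$ trivial facets. There are at most $k$ splits that have $f$ in their interior and are parallel to a ray. By Theorem 2.1, every other facet comes from a set $B$ with $\psi(r^j)>0$ for all $j$. Let $\mathcal P$ be the set of boundary points $p^j=f+r^j/\psi(r^j)$. None of them is integral.

An integral point of an edge $E$ is *covered* if it lies in $\operatorname{conv}(\mathcal P\cap E)$. Such a point is interior to $E$. A *perturbation* is a nonzero function $g:\mathcal P\to\mathbb R$ that agrees on each edge with an affine function vanishing at the covered points of that edge.

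No perturbation exists. Indeed, let $(x,s)$ be a solution of (1) that is tight for (2). The numbers $\psi(r^j)s_j$ express $x$ as a convex combination of points of $\mathcal P$. These points lie on one edge, since $x$ is not interior to $B$. A perturbation would therefore give a second equation $\sum_j\psi(r^j)g(p^j)s_j=0$ valid on the facet.

Case 1: Each edge has at most one covered point.

On each edge choose an affine function that vanishes at the covered point, if there is one, and at no point of $\mathcal P$. Suppose that $B$ is a split, or that some corner is not in $\mathcal P$. Then these functions can be rescaled one after another along the boundary so that they agree at the corners in $\mathcal P$. This gives a perturbation.

So $B$ is carried by three or four of the rays. If $B$ is a quadrilateral with $q_1q_2q_3q_4=1$, the rescaling closes up around the boundary and again gives a perturbation. Thus $B$ is a rigid quadrilateral or, by Theorem 1.1, one of at most $\binom k3$ triangles.

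Case 2: Some edge $E$ has two covered points.

Let $L$ be the line of $E$, and let $p^i,p^j$ be the extreme points of $\mathcal P\cap E$. Then $L$ contains a bounded edge of the integer hull of the cone $f+\operatorname{cone}(r^i,r^j)$.

This hull has at most $1+\log_2\Delta$ bounded edges, by the reflection argument of Hayes and Larman [10]. To see this, list its vertices $f+sr^i+s'r^j$ by increasing $s$, so that $s'$ decreases. Every vertex has $0\le s<1$, and distinct values of $s$ differ by at least $1/\Delta$. If $\bar z$ follows $z$, then $2z-\bar z$ is outside the cone, so $\bar s>2s$. The bound follows.

There are thus $O(k^2\log\Delta)$ choices of $(i,j,L)$. It remains to show that each choice accounts for $O(k)$ facets.

Choose unimodular coordinates in which $L=\{x_2=0\}$ and $f_2>0$. If $B$ is a split, it is determined by $L$. Otherwise $B$ is a triangle with base $E$, two sides and an apex.

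Consider an integral point interior to a side. Together with two consecutive integral points interior to $E$, it spans a triangle with no further integral point. It therefore has height 1. So $B$ meets the line $x_2=1$ in a segment $U$ joining two consecutive integral points, one on each side (compare Dey and Wolsey [9]).

If some $p^l$ has height greater than 1, then $U$ is determined by $i$, $L$ and $l$. Indeed, the interior of $U$ is met by the segment $p^if$ if $f_2\ge1$, and by the half-line of $r^l$ if $f_2<1$.

Suppose first that the apex is a point $p^l$ of $\mathcal P$. If neither endpoint of $E$ were in $\mathcal P$, there would be a perturbation equal to 0 on $E$ and to 1 at the apex. So $p^i$ or $p^j$ is a corner. This corner and $U$ determine the line of one side. The ray $r^l$ then determines the apex, and hence $B$. This leaves at most $2k$ triangles.

Suppose now that the apex is not in $\mathcal P$. Let $E'$ be a side with a point of $\mathcal P$ in its interior. Then its base corner is in $\mathcal P$ and its interior integral point is covered. Otherwise there would be a perturbation supported on the interior of $E'$. So the base corner is $p^i$ or $p^j$, and $E'$ contains some $p^l$ of height greater than 1. The index $l$ determines $U$, and hence the line of every such side. The inequality (2) depends only on $L$ and these lines. This leaves at most $3k+1$ inequalities. □

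### 4.2 The upper bound

**Lemma 4.2.** *Let $\Delta\ge k$, and consider at most $k$ rays with distinct directions. The sum of $\ln\kappa$ over all sets of four of these rays that form a frame without opposite rays is at most*

$$\frac{k^4}{108}\ln\frac\Delta k+O(k^4).$$

*Proof.* We may assume that the rays are not all parallel. Choose two of them with the largest determinant $\Delta_0$. Apply an area-preserving linear map that sends them to $(\sqrt{\Delta_0},0)$ and $(0,\sqrt{\Delta_0})$. All rays now have length at most $\sqrt{2\Delta}$. Nonzero determinants are at least 1 in absolute value, so two distinct lines spanned by rays make an angle of at least $1/(2\Delta)$.

We use the classical invariant measure on unordered pairs of lines through the origin. In terms of the slopes $s,t$ it is $ds\,dt/(s-t)^2$, and it is preserved by linear maps. For lines at angles $\alpha\in[0,\pi)$ and $\alpha+\theta$, with $0<\theta<\pi/2$, it is $d\alpha\,d\theta/\sin^2\theta$.

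A pair of lines *separates* a frame if each of the four sectors that it forms contains one ray of the frame. The frame (4) is separated whenever $s>0$ and $-\kappa<t<-1$. These pairs have measure $\ln\kappa$. By Lemma 2.4, the sum to be estimated is therefore at most the integral of the number $F(\alpha,\theta)$ of separated frames without opposite rays.

Let $k_1,\dots,k_4$ be the numbers of rays in the four sectors, with $k_1$ and $k_3$ in the two sectors of angle $\theta$. Put $\nu=k_1+k_3$. Then

$$F\le k_1k_2k_3k_4\le\frac{\nu^2(k-\nu)^2}{16}\le\frac{k^3}{108}\,\nu,$$

because $\nu(k-\nu)^2\le4k^3/27$.

For small $\theta$ there is a better bound. If $\theta<1/(2\Delta)$, then $F=0$. Otherwise $\nu\le2(1+2\Delta\theta)\le8\Delta\theta$. In both cases $F\le\frac12k^2\Delta\theta\,\nu$.

Since $\int_0^\pi\nu\,d\alpha\le k\theta$, the integral of $F$ is at most

$$\frac{k^3\Delta}2\int_0^{k/\Delta}\frac{\theta^2\,d\theta}{\sin^2\theta}+\frac{k^4}{108}\int_{k/\Delta}^{\pi/2}\frac{\theta\,d\theta}{\sin^2\theta}=O(k^4)+\frac{k^4}{108}\ln\frac\Delta k.\qquad\square$$

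*Proof of the upper bound in Theorem 1.4.* We first reduce to the setting of Lemma 4.1. Scale the rays to be primitive. If they are all parallel, add a ray that forms a lattice basis with them. Then add the negatives of two independent rays. The rays now positively span the plane, and their determinants are still at most $\Delta$.

The original polyhedron is a face of the new one, so it has no more facets than the new one. Replacing $(k,\Delta)$ by $(k+3,\Delta+3)$ increases the claimed bound only within its error term. We may therefore assume positive spanning from the start.

If $r^k=\mu r^1$ with $\mu>0$, the polyhedron consists of the $s\ge0$ such that $(s_1+\mu s_k,s_2,\dots,s_{k-1})\in R_f(r^1,\dots,r^{k-1})$. So deleting repeated directions loses only $O(k)$ facets. We may assume that there are at most $k$ rays, with distinct directions.

The points $f'$ for which some half-line $f'+\mathbb R_+r^j$ meets $\mathbb Z^2$ lie in a locally finite union of lines. Let rational points $f'$ outside this union tend to $f$. By positive spanning, $f-f'=\sum_jd_jr^j$ for some $d\ge0$ with $d\to0$. Then $R_f(r^1,\dots,r^k)+d\subseteq R_{f'}(r^1,\dots,r^k)$, and the same holds with $f$ and $f'$ exchanged. So these polyhedra converge in the Hausdorff distance.

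A full-dimensional limit of polyhedra with at most $m$ facets has at most $m$ facets, as one sees by normalizing the inequalities and passing to a subsequence. Hence we may assume that no half-line contains an integral point.

By Lemma 4.1 it remains to count rigid quadrilaterals. There are $O(k^3)$ frames with two opposite rays. By Theorem 1.2 ii), each of them carries $O(\log\Delta)$ rigid quadrilaterals. By Theorem 1.2 i) and Lemma 4.2, the other frames together carry at most

$$6\binom k4+\frac1{2\ln\rho}\sum\ln\kappa\le\frac{k^4}{216}\log_\rho\frac\Delta k+O(k^4).\qquad\square$$

### 4.3 The lower bound

The estimate in Lemma 4.2 is tight when $\nu=k/3$. This suggests placing the rays near three lines.

*Proof of the lower bound in Theorem 1.4.* We use the setting of Section 3.3. Let $\ell=\lfloor k/6\rfloor$. Primitive vectors have positive density, so there is a set $Z$ of $\ell$ strictly positive primitive vectors of length $O(\sqrt k)$.

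Let $G_1$ be the identity, let $G_2$ exchange the two coordinates, and let $G_3$ change the sign of the first coordinate. These maps preserve $\Lambda$, and the three lines $\mathbb RG_i\xi$ are distinct. Take as rays the elements of

$$S_i=\{\pm G_iM^tz:z\in Z\},\qquad i=1,2,3,$$

and repeat some of them to obtain $k$ rays. All determinants are at most $Ck\rho^{2t}$ for an absolute constant $C$. Choose

$$t=\Big\lfloor\tfrac12\log_\rho\frac{\Delta}{Ck}\Big\rfloor .$$

We may assume that $k\ge6$ and that $t$ exceeds a large absolute constant. Otherwise the main term of the theorem is absorbed by the error term. The rays of $S_i$ then lie within a small angle of the line $\mathbb RG_i\xi$.

Fix $i$. Choose $r^1\in G_iM^tZ$ and $r^3\in-G_iM^tZ$. Choose $r^2$ and $r^4$ from the other two sets $S_j$, one on each side of the line $\mathbb RG_i\xi$. There are $\ell^2(2\ell)^2$ such choices.

After applying $G_i^{-1}$, Lemma 3.4 holds for these rays with an absolute constant $K$. So each choice carries rigid quadrilaterals with cells $G_iM^mY_0$, for all $c\le m\le t-c$. The cell $G_iM^mY_0$ has diameter of order $\rho^m$ and stays within bounded distance of the line $\mathbb RG_i\xi$. After increasing $c$, distinct pairs $(i,m)$ therefore give distinct cells.

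Thus all these quadrilaterals are distinct. By Theorem 2.1 ii) and the remark following it, they define distinct facets. Their number is at least

$$12\,\ell^4(t-2c)=\frac{k^4}{216}\log_\rho\frac\Delta k-O(k^4+k^3\log\Delta).\qquad\square$$
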